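\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{A Short Proof that Local No-regret Learning Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local no-regret learning (LONR) replaces the maximum in value iteration
by an online learner at each state. Kash, Sullins and Hofmann proved that
in a discounted Markov decision process its average Q-values converge to
the optimal ones, provided that the learners' regret is small in absolute
value. We prove this theorem by two short inductions. The first shows that
no choice of policies can keep the Q-values above the optimum. The second
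shows that regret limits how far their sum can fall below it. The proof
needs no approximate fixed points and gives an explicit rate. It also shows
that the absolute value in the hypothesis is unnecessary: every no-regret
algorithm works.
\end{abstract}

\section{Introduction}

Counterfactual regret minimization (CFR)~\cite{cfr} solves a large game by
giving each decision point its own small regret minimizer. Its analysis is
an induction up the game tree, so it does not apply when play can cycle
forever. Kash, Sullins and Hofmann~\cite{ksh} introduced local no-regret
learning (LONR) for such settings. Their main theorem says that in a
discounted Markov decision process (MDP), the average of the LONR iterates
$Q_0,\dots,Q_{k-1}$ tends to the optimal Q-function $Q^*$.

Their proof shows that this average almost solves the Bellman equation.
It has four lemmas. The first relates two differently indexed averages
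through the Bellman operator, and the second bounds the range of the
iterates, which controls the gap between those averages. The third deduces
a bound on the Bellman residual, and the fourth converts a vanishing
residual into convergence. Since the residual must be bounded on both sides,
so must the regret. The theorem therefore assumes \emph{no-absolute-regret}
learners, which may not do much better than the best fixed action.

In this paper we compare the running sum $Q_0+\dots+Q_{k-1}$ directly with
$kQ^*$. From above, an average over actions is at most the maximum, so any
initial overestimate decays geometrically, whatever the learners do. From
below, suppose the running sum falls short by at most $C$. Learners with
total regret at most $R$ then fall short by at most $C+R$. One update
discounts this to $\gamma(C+R)$, and the term $Q_0$ contributes at most the
initial error $c$. So the shortfall never exceeds the solution of
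\[
  C=c+\gamma(C+R).
\]

These two observations are the entire proof, which is written out in
Section~\ref{sec:lonr}. It uses the Bellman equation for $Q^*$, the
definition of regret, and the linearity and monotonicity of expectation.
It never needs a lower bound on regret. As a result, the theorem extends to
Regret Matching+, which we show does not satisfy the original hypothesis.

\section{Related work}

The algorithm and the theorem are due to Kash, Sullins and
Hofmann~\cite{ksh}. We keep one step of their argument: because the
transition kernel is fixed, a sum over time can be moved inside the
expectation, where the regret bound applies. To supply learners that meet
their hypothesis, they appeal to regret lower bounds of Gofer and
Mansour~\cite{gofer}, which our version of the theorem does not need.
Li, Peng and Zhu~\cite[Proposition~1]{blackwell} state the same convergence
for regret matching, within a framework based on Blackwell approachability.
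Their proof is in a separate supplement, which we have not examined.

Bounding a global loss by local regrets against an optimal policy is an
established idea. It underlies CFR, the online MDP algorithm of Even-Dar,
Kakade and Mansour~\cite{onlinemdp}, and the reduction for general learners
of Jonckheere, Mignacco and Stoltz~\cite{adv2}. Those methods evaluate the
current policy fully in each round, whereas LONR performs a single backup.

The closest arguments to ours analyze mirror descent with a single backup
per round, following Geist, Scherrer and Pietquin~\cite{geist}. Liu, Li and
Wei~\cite[Lemma~3.1]{tdpmd} bound the summed value error using a performance
difference lemma. Jia and Lan~\cite[Lemma~2 and Proposition~1]{vmd} do so by
summing a one-step inequality and inverting $I-\gamma P_{\pi^*}$. Our
Lemma~\ref{lem:lower} is a counterpart of these bounds for arbitrary
learners, proved by an induction that needs neither tool. Both papers control
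the other side of the error through monotonicity properties of the mirror
descent iterates, which also give them last iterate guarantees. We use
instead the standard dynamic programming fact that no sequence of policy
backups exceeds value iteration (Lemma~\ref{lem:upper}). Our contribution is
to show that these ingredients, in this reduced form, prove the LONR theorem
and remove its extra hypothesis.

\section{Preliminaries}

An MDP has a state space $\mathcal S$, a finite action set $\mathcal A$,
a transition kernel $P$, a bounded reward
$r:\mathcal S\times\mathcal A\to\mathbb R$, and a discount factor
$\gamma\in(0,1)$. The state space may be infinite; if it is uncountable, all
functions and policies are taken to be measurable. For a bounded function $V$
on $\mathcal S$, write $(PV)(s,a)=\mathbb E_{s'\sim P(s,a)}[V(s')]$.
The map $P$ is linear and preserves inequalities and constants. All
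inequalities between functions are pointwise. The optimal Q-function is the
unique bounded solution of the Bellman equation~\cite{ndp}
\begin{equation}\label{eq:bellman}
  Q^*=r+\gamma PV^*,\qquad V^*(s)=\max_a Q^*(s,a).
\end{equation}

In round $t=0,1,\dots$, an online learner picks a distribution $\pi_t$ on
$\mathcal A$ and then sees a payoff vector $x_t$ with entries in a fixed
bounded interval. It is \emph{no-regret} if there are nonnegative constants
$\rho_k\to0$ such that, for all payoff sequences and all $k\ge1$,
\[
  \max_a\sum_{t<k}x_t(a)-\sum_{t<k}\pi_t\cdot x_t\le k\rho_{k-1}.
\]
It is \emph{no-absolute-regret} if the same holds for the absolute value of
the left side. Put $R_k=\max_{1\le j\le k}j\rho_{j-1}$, so that $R_k$ bounds
the total regret of the first $j$ rounds for every $j\le k$. Then
$R_k/k\to0$, because $R_k\le R_J+k\sup_{j\ge J}\rho_j$ for each fixed $J$.

\section{Local no-regret learning (LONR)}\label{sec:lonr}

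LONR, as defined in~\cite[Section~4]{ksh}, starts from any bounded $Q_0$ and
places a copy of the learner at every state. In round $t$, the copy at $s$
plays $\pi_t(s)$ and is shown the payoff vector $Q_t(s,\cdot)$. The Q-values
are then updated by
\begin{equation}\label{eq:update}
  Q_{t+1}=r+\gamma PV_t,\qquad V_t(s)=\pi_t(s)\cdot Q_t(s,\cdot).
\end{equation}
The payoffs do stay in a fixed interval, since the update preserves the bound
$\norm{Q_t}\le\max\{\norm{Q_0},\norm r/(1-\gamma)\}$. For no-regret learners
we therefore have
\begin{equation}\label{eq:regret}
  \sum_{t<j}V_t(s)\ \ge\ \max_a\sum_{t<j}Q_t(s,a)-R_k
  \qquad(s\in\mathcal S,\ 0\le j\le k).
\end{equation}

Let $c=\norm{Q_0-Q^*}$. We first bound the iterates from above. This step
holds for arbitrary policies.

\begin{lemma}\label{lem:upper}
For all $t\ge0$, we have $Q_t\le Q^*+\gamma^tc$.
\end{lemma}

\begin{proof}
This holds for $t=0$. If it holds for $t$, then $V_t\le V^*+\gamma^tc$,
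since an average is at most a maximum. Hence
$Q_{t+1}\le r+\gamma P(V^*+\gamma^tc)=Q^*+\gamma^{t+1}c$.
\end{proof}

We next use the regret to bound their sum from below.

\begin{lemma}\label{lem:lower}
Fix $k\ge1$ and let $C=(c+\gamma R_k)/(1-\gamma)$. Then
$\sum_{t<j}Q_t\ge jQ^*-C$ for $0\le j\le k$.
\end{lemma}

\begin{proof}
This holds for $j=0$. If it holds for some $j<k$, then \eqref{eq:regret}
gives $\sum_{t<j}V_t\ge jV^*-C-R_k$. Hence
\begin{align*}
  \sum_{t<j+1}Q_t
  &=Q_0+jr+\gamma P\sum_{t<j}V_t &&\text{by \eqref{eq:update}}\\
  &\ge (Q^*-c)+j(r+\gamma PV^*)-\gamma(C+R_k)\\
  &=(j+1)Q^*-C &&\text{by \eqref{eq:bellman} and }C=c+\gamma(C+R_k).
  \qedhere
\end{align*}
\end{proof}

The two lemmas squeeze the average
$\underline Q_k=\frac1k\sum_{t<k}Q_t$.

\begin{theorem}\label{thm:main}
With any no-regret learner, and in particular with any no-absolute-regret
learner, LONR satisfies
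\[
  \norm{\underline Q_k-Q^*}\le
  \frac{\norm{Q_0-Q^*}+\gamma R_k}{(1-\gamma)\,k}
  \qquad(k\ge1).
\]
Consequently $\lim_{k\to\infty}\underline Q_k=Q^*$ in the supremum norm.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lower} at $j=k$ and Lemma~\ref{lem:upper} summed over $t<k$
give
\[
  -C\le k(\underline Q_k-Q^*)\le c/(1-\gamma)\le C.
\]
Divide by $k$ and recall that $R_k/k\to0$.
\end{proof}

This completes the proof of the main theorem of~\cite{ksh}; nothing below is
needed for it. Under the original no-absolute-regret hypothesis, even
Lemma~\ref{lem:upper} can be omitted. In that case the proof of
Lemma~\ref{lem:lower} also works with every inequality reversed and
$c,C,R_k$ negated, so a single induction gives both sides.

The shorter proof also keeps the rate. When $k\rho_{k-1}$ is nondecreasing,
as it is for the usual $\sqrt k$ regret bounds, our estimate reads
$(c/k+\gamma\rho_{k-1})/(1-\gamma)$. The argument of~\cite{ksh} yields the
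same expression with $c$ replaced by $\norm r/(1-\gamma)+2\norm{Q_0}$, which
is at least $c$.

\subsection{Beyond MDPs}

Kash, Sullins and Hofmann also extend their first lemma to rewards that vary
over time while $P$ stays fixed. The induction of Lemma~\ref{lem:lower}
covers this setting too. Since Lemma~\ref{lem:upper} relies on a fixed $Q^*$,
here we retain the two-sided hypothesis.

\begin{proposition}
Suppose that $Q_{t+1}=r_t+\gamma PV_t$ with $\norm{r_t}\le b$, and that the
learner is no-absolute-regret. Let $Q^*_k$ be the optimal Q-function for the
reward $\frac1k\sum_{t<k}r_t$, and let $c'=\norm{Q_0}+b/(1-\gamma)$. Then
\[
  \norm{\underline Q_k-Q^*_k}\le\frac{c'+\gamma R_k}{(1-\gamma)\,k}.
\]
\end{proposition}

\begin{proof}
Put $W_0=0$ and $W_j=jQ^*_j$, so that
$W_j=\sum_{t<j}r_t+\gamma P\max_aW_j(\cdot,a)$. Subtracting consecutive
equations gives $\norm{W_{j+1}-W_j}\le b+\gamma\norm{W_{j+1}-W_j}$.
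Thus $Q_0+W_j$ is within $c'$ of $W_{j+1}$.

Let $C'=(c'+\gamma R_k)/(1-\gamma)$. Suppose that $j<k$ and that
$\sum_{t<j}Q_t$ is within $C'$ of $W_j$, as it is for $j=0$. Then
$\sum_{t<j}V_t$ is within $C'+R_k$ of $\max_aW_j(\cdot,a)$. By the update
rule, $\sum_{t<j+1}Q_t$ is within $\gamma(C'+R_k)$ of $Q_0+W_j$, and hence
within $c'+\gamma(C'+R_k)=C'$ of $W_{j+1}$. Induct up to $j=k$ and divide
by $k$.
\end{proof}

\section{Extensions}

We return to a fixed MDP and record two consequences of the one-sided
argument.

\subsection{Regret Matching+}

Regret Matching+ (RM+) keeps a vector $z_t\ge0$, starting from $z_0=0$.
It plays $\pi_t$ proportional to $z_t$, or uniformly if $z_t=0$, and sets
$z_{t+1}(a)=\max\{0,\,z_t(a)+x_t(a)-\pi_t\cdot x_t\}$. For payoffs in an
interval of length $L$, its total regret over $k$ rounds is at most
$L\sqrt{|\mathcal A|k}$~\cite{cfrplus}. By Theorem~\ref{thm:main}, LONR with
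RM+ converges at rate $O(1/\sqrt k)$.

Whether RM+ is no-absolute-regret is left open in~\cite[Section~6]{ksh}.
It is not, as the tracking regret bound of~\cite{cfrplus} suggests. Take two
actions and $N\ge2$, with payoffs $(1,0)$ for $N$ rounds and then $(0,1)$ for
$N$ rounds. After each of the first $N$ rounds, $z=(\frac12,0)$. The next two
rounds move it to $(\frac12,1)$ and then to $(0,\frac43)$, where it remains.
So RM+ earns $1$ in all rounds except three, in which it earns $\frac12$, $0$
and $\frac23$. Each fixed action earns $N$ in total, so the total regret is
$\frac{11}6-N$, whose absolute value grows linearly. The hypothesis of
Theorem~\ref{thm:main} is therefore strictly weaker than the original one.

\subsection{The average policy}

The same two lemmas show that suboptimal actions are played with vanishing
frequency.

\begin{corollary}
Let $\underline\pi_k=\frac1k\sum_{t<k}\pi_t$. With any no-regret learner,
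every state $s$ satisfies
\[
  0\le V^*(s)-\underline\pi_k(s)\cdot Q^*(s,\cdot)
  \le\frac{2c+R_k}{(1-\gamma)\,k}.
\]
\end{corollary}

\begin{proof}
The left inequality follows from the definition of $V^*$. For the right one,
Lemma~\ref{lem:upper}, followed by \eqref{eq:regret} and
Lemma~\ref{lem:lower}, gives
\[
  k\,\underline\pi_k(s)\cdot Q^*(s,\cdot)+\frac{c}{1-\gamma}
  \ \ge\ \sum_{t<k}V_t(s)\ \ge\ kV^*(s)-C-R_k.
\]
Finally, $C+R_k=(c+R_k)/(1-\gamma)$.
\end{proof}

\section{Conclusion}

LONR converges in an MDP because discounting removes overestimates and the
regret bound limits the accumulated underestimate. Each fact takes one
induction, and neither requires a lower bound on regret.

We have treated only synchronous updates. In the asynchronous and bandit
variants of~\cite{ksh}, a state sees its successors' values at irregular
times, so the first equality in the proof of Lemma~\ref{lem:lower} needs a
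replacement. Finding one for on-policy state selection is a natural next
step.

\end{document}
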